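# Learning a Random Walk from Option Durations along a Single Trajectory

Claude

*Autonomous unpublished manuscript*

**Abstract**

An agent holds a stock while its price is above a barrier, waits while it is not, and records only how long each of these two options lasts. We determine exactly what it can learn from one trajectory, with no resets and an unknown initial price, when the price is an arbitrary mean-zero random walk. Two step laws give the same duration model if and only if their one-sided transforms differ by a common Möbius change of variable. For non-lattice laws with three moments, timing therefore reveals everything except the scale and, for some laws, the skewness. A second barrier removes both ambiguities. For light-tailed steps, two consecutive durations already determine the moment generating function up to the same change of variable, while single durations do not.

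## 1 INTRODUCTION

A clock is among the cheapest sensors an agent can carry, so it is natural to ask how much of an environment can be learned with nothing else. Bacon, Balle and Precup [2015] introduced *option duration models*, which describe a Markov decision process through the joint law of the running times of options [Sutton *et al.*, 1999]. One of their motivating examples is a trader whose options keep a stock until its price falls through a barrier. They argue informally that such durations are informative, and their learning algorithm uses many episodes restarted from a fixed distribution.

A market cannot be restarted. The trader sees one sequence of durations and does not know where the price began. Does this sequence determine the dynamics of the price?

We answer this question for the basic model of a fair price, a random walk with mean zero. The answer is almost yes, and the exceptions come from a hidden symmetry. Consider steps with density

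$$\tfrac23e^{-x}\quad(x>0),\qquad \tfrac16e^{x/2}\quad(x<0). \tag{1}$$

This walk has frequent small gains and rare large losses, and its mirror image has the opposite. A sale is executed on average two units below the barrier in the first market and one unit below it in the second. Yet the two markets have the same duration model.

Our main result, Theorem 1, classifies all such coincidences, with no assumption beyond a zero mean. Theorem 2 shows that a second barrier identifies every non-lattice law exactly. Theorem 3 addresses how many consecutive durations are needed.

The closest earlier results use different observations. Kwaśnicki [2020], proving a conjecture of Chaumont and Doney [2020], showed that a walk $S_n$ which can become positive is determined by the laws of $\max(S_n,0)$. These data involve positions, which our agent never sees. Zhou [2015] and Larsen [2024] study return probabilities of integer walks, which can be read from the return times of one trajectory. Larsen proves that they determine a finitely supported mean-zero walk up to reflection, under an indecomposability hypothesis and outside certain degrees. We observe crossings instead of returns, and allow all mean-zero laws. The stationary behavior of crossings was established by Mijatović and Vysotsky [2018], and our question is the corresponding inverse problem.

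## 2 PRELIMINARIES AND NOTATION

We write $x\vee0=\max(x,0)$ and $x\wedge0=\min(x,0)$. Products of measures are convolutions, and $\delta=\delta_0$. When two walks are compared, primes mark the objects of the second. Bold letters denote pairs such as $\mathbf a=(a,a')$, on which all operations act componentwise.

### 2.1 Random Walks and Barrier Options

A *step law* is a probability measure $\mu\ne\delta$ on $\mathbb R$ such that $X\sim\mu$ is integrable and has mean zero. The closed group $G$ generated by its support is either $h\mathbb Z$ with $h>0$ (the *lattice* case) or $\mathbb R$, in which case we put $h=0$. Let $\lambda$ give mass $h$ to each point of $G$ in the first case, and be Lebesgue measure in the second.

The state is a walk $S_n$ with step law $\mu$. The option *hold* runs while $S_n>0$, and the option *wait* runs while $S_n\le0$. Put $\sigma_n=+$ in the first case and $\sigma_n=-$ in the second. Durations are the run lengths of this sequence, so recording options and their durations amounts to recording $(\sigma_n)$.

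For a word $w$ of length $n+1$, define

$$p_w(x)=\mathbb P_x[\sigma_0\cdots\sigma_n=w],\qquad \Lambda(w)=\int_{\mathbb R}p_w(x)\,dx .$$

A word is *mixed* if it contains both signs. We have $\Lambda(+-)=\Lambda(-+)=\mathbb E|X|/2$. Since Lebesgue measure is invariant for the walk, this number bounds $\Lambda(w)$ for every mixed $w$.

### 2.2 Measures and Their Transforms

For a measure $a$, let $a_+$ and $a_-$ be its images under $x\mapsto x\vee0$ and $x\mapsto x\wedge0$, and let $m(a)=\int x\,a(dx)$. Let $\mathcal M$ be the algebra of finite signed measures on $G$ with total mass zero and finite first absolute moment. For $a\in\mathcal M$ we have $a=a_++a_-$.

The following transform treats lattice and non-lattice walks together:

$$\tilde a(z)=\int e(z,x)\,a(dx),\qquad e(z,x)=\begin{cases}e^{-x/z}&h=0,\\[2pt] \left(\dfrac{z-h/2}{z+h/2}\right)^{x/h}&h>0.\end{cases}$$

It is the Laplace transform or generating function of $a$ after a Möbius change of variable.

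For $0\le x\in G$ and $\operatorname{Re}z\ge0$, $z\neq0$, we have $|e(z,x)|\le1$ and $|e(z,x)-1|\le x/|z|$. Thus, for $a\in\mathcal M$, the transform $\tilde a_+$ of $a_+$ is bounded and analytic in the right half-plane, and continuous up to its boundary except possibly at $0$. Moreover, $z\tilde a_+(z)$ is bounded and tends to $-m(a_+)$ at infinity. The same statements hold for $a_-$ in the left half-plane. Cauchy's formula gives, for $\theta>0$,

$$\frac1{2\pi}\int_{\mathbb R}\frac{\tilde a(iy)}{\theta\mp iy}\,dy=\tilde a_\pm(\pm\theta). \tag{2}$$

Apply this to a product of $a,b\in\mathcal M$, multiply by $\theta$, and let $\theta\to\infty$. We obtain

$$\langle a,b\rangle:=m\big((ab)_+\big)=-\frac1{2\pi}\int_{\mathbb R}\tilde a(iy)\,\tilde b(iy)\,dy . \tag{3}$$

## 3 LONG-RUN DURATION MODELS

### 3.1 What One Trajectory Reveals

Let $N_n(w)$ count the occurrences of $w$ in the sign sequence that begin before time $n$.

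**Lemma 1.** *For every initial state and every mixed word $w$, the ratio $N_n(w)/N_n(+-)$ converges almost surely to $\Lambda(w)/\Lambda(+-)$.*

*Proof.* A mean-zero walk is recurrent [Chung and Fuchs, 1951], and the shift on its paths started from $\lambda$ is conservative and ergodic (see [Mijatović and Vysotsky, 2018]). By Hopf's ratio ergodic theorem, for $\lambda$-almost every start, ratios of counts of finite-measure events converge to the ratios of their measures. This settles the lattice case, where replacing $x$ by $h\lceil x/h\rceil$ changes no sign.

Let $h=0$. For fixed increments, the positions from which $w$ is produced form an interval. Enlarging or shrinking this interval by $\varepsilon$ at both ends defines two events whose measures are within $2\varepsilon$ of $\Lambda(w)$. Given $x$, choose $x'$ within $\varepsilon$ of it at which Hopf's theorem holds for these events, for both $w$ and $+-$. Drive the walks from $x$ and $x'$ by the same increments. Each count from $x$ lies between the two modified counts from $x'$. Now let $\varepsilon\to0$. $\square$

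We call $w\mapsto\Lambda(w)/\Lambda(+-)$, defined on mixed words, the *long-run duration model* of $\mu$. Two step laws are *twins* if these models coincide.

This is the right notion of equivalence for our agent. By Lemma 1, one trajectory almost surely distinguishes laws that are not twins. Conversely, start a walk from the law of $S_1$ obtained by giving $S_0$ Lebesgue measure and conditioning on $\sigma_0\sigma_1=+-$. Its signs then begin with the word $-v$ with probability $\Lambda(+-v)/\Lambda(+-)$. Twins started in this way have identically distributed duration sequences.

Multiplying the steps by $c>0$ multiplies $\Lambda$ by $c$. We can therefore normalize so that $\mathbb E|X|=\mathbb E|X'|$. Being twins then means that $\Lambda=\Lambda'$ on mixed words.

### 3.2 Representing the Model with an Algebra of Measures

We now translate this condition into algebra. For $a\in\mathcal M$, put $T_a(x)=a((-x,\infty))$. Let $Pf(x)=\mathbb Ef(x+X)$, and let $1_+$ and $1_-$ be the indicators of $(0,\infty)$ and $(-\infty,0]$. Because $a$ has mass zero,

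$$T_{\mu a}=PT_a,\qquad T_{a_\pm}=1_\mp T_a,\qquad \int T_a\,dx=m(a). \tag{4}$$

Put $\psi=\mu-\delta$. Let $W$ be the smallest linear subspace of $\mathcal M\times\mathcal M'$ that contains $\boldsymbol\psi$ and is stable under $\mathbf a\mapsto\boldsymbol\psi\mathbf a$ and $\mathbf a\mapsto\mathbf a_+$.

**Lemma 2.** *(i) The space $T(W)=\{(T_a,T_{a'}):\mathbf a\in W\}$ is the span of the pairs $\mathbf p_w$ with $w$ mixed. Hence $\Lambda=\Lambda'$ on mixed words if and only if $m(a)=m(a')$ for all $\mathbf a\in W$.*

*(ii) $W$ is closed under products.*

*Proof.* (i) By (4), $T(W)$ is the smallest space that contains $T_{\boldsymbol\psi}=\mathbf p_{-+}-\mathbf p_{+-}$ and is stable under $\mathbf P$ and multiplication by $1_\pm$. The span of the mixed words has these properties, because $p_{\sigma w}=1_\sigma Pp_w$. So it contains $T(W)$.

Conversely, suppose $\mathbf p_{\sigma^k}=1_\sigma+\mathbf g$ with $\mathbf g\in T(W)$, as is the case for $k=1$. Then

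$$\mathbf P\mathbf p_{\sigma^k}=1_\sigma\pm T_{\boldsymbol\psi}+\mathbf P\mathbf g .$$

Multiplying by $1_\sigma$ proves the hypothesis for $k+1$. Multiplying by the indicator of the opposite sign $\bar\sigma$ gives $\mathbf p_{\bar\sigma\sigma^k}\in T(W)$. Every mixed word is obtained from some $\bar\sigma\sigma^k$ by prepending letters, so the two spaces are equal. The second assertion follows by integration.

(ii) Let $W_0$ be the span of the powers $\boldsymbol\psi^k$, $k\ge1$. Let $W_{i+1}$ be spanned by $W_i$ and the elements $\boldsymbol\psi^k\mathbf a_+$ with $k\ge0$ and $\mathbf a\in W_i$. Then $W=\bigcup_iW_i$.

We prove $W_iW_j\subseteq W$ by induction on $i+j$. This is clear if $i=0$ or $j=0$. Otherwise it suffices to treat $\mathbf a_+\mathbf b_+$ with $\mathbf a\in W_{i-1}$ and $\mathbf b\in W_{j-1}$. Since $a_+b+ab_+-ab=a_+b_+-a_-b_-$, we have the identity of Baxter [1960],

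$$\mathbf a_+\mathbf b_+=(\mathbf a_+\mathbf b+\mathbf a\mathbf b_+-\mathbf a\mathbf b)_+ .$$

The three products on the right belong to $W$ by induction. $\square$

Part (ii) is the classical shuffle argument for Baxter algebras [Cartier, 1972]. Here it means that the statistics of one walk give access to sums of *independent* random quantities.

## 4 IDENTIFYING THE WALK

**Theorem 1.** *Two step laws $\mu$ and $\mu'$ are twins if and only if there are $c>0$ and $\beta\in\mathbb R$ such that*

$$\tilde\mu'_\pm(z)=\tilde\mu_\pm(cz+\beta) \tag{5}$$

*for both signs and all real $z$ with $\pm z$ sufficiently large.*

Rescaling a law rescales the variable $z$. Letting $z\to+\infty$ in (5) shows that $c=\mathbb E|X|/\mathbb E|X'|$. We may thus assume that $\mathbb E|X|=\mathbb E|X'|$ and $c=1$.

Call $\mathbf b\in\mathcal M\times\mathcal M'$ *$\beta$-shifted* if $\tilde b'_\pm(z)=\tilde b_\pm(z+\beta)$ for $\pm z$ large. We must show that $\Lambda=\Lambda'$ on mixed words exactly when $\boldsymbol\psi$ is $\beta$-shifted for some $\beta$.

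### 4.1 Shifts Preserve the Model

Suppose $\boldsymbol\psi$ is $\beta$-shifted. If $\beta<0$ we exchange the walks, so assume $\beta\ge0$. For any $\beta$-shifted pair $\mathbf a$, the function

$$F_{\mathbf a}(z)=\tilde a_+(z)+\tilde a'_-(z-\beta)$$

is bounded on the strip $0\le\operatorname{Re}z\le\beta$, analytic inside it, and $O(1/|z|)$ at infinity. Analytic continuation of the defining identities shows that its boundary values are

$$F_{\mathbf a}(iy)=\tilde a(iy),\qquad F_{\mathbf a}(\beta+iy)=\tilde a'(iy).$$

If $\mathbf b$ is also $\beta$-shifted and $\theta>\beta$, then $F_{\mathbf a}(z)F_{\mathbf b}(z)/(\theta\mp z)$ has the same integral along both edges of the strip. By (2), this says that $\mathbf a\mathbf b$ is $\beta$-shifted.

The $\beta$-shifted pairs therefore form an algebra. It is stable under $\mathbf a\mapsto\mathbf a_+$ and contains $\boldsymbol\psi$, so it contains $W$. Letting $z\to\pm\infty$ shows that each such pair satisfies $m(a_\pm)=m(a'_\pm)$. Lemma 2 now gives $\Lambda=\Lambda'$ on mixed words.

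### 4.2 Only Shifts Preserve the Model

We prove a slightly stronger statement, which will be used again in Section 4.4.

**Proposition 1.** *Suppose $\Lambda=\Lambda'$ on mixed words. There is $\beta\in\mathbb R$ such that every $\mathbf b\in\mathcal M\times\mathcal M'$ satisfying*

$$\langle a,b\rangle=\langle a',b'\rangle\quad\text{for all }\mathbf a\in W \tag{6}$$

*is $\beta$-shifted.*

By Lemma 2, every $\mathbf b\in W$ satisfies (6). Taking $\mathbf b=\boldsymbol\psi$ will complete the proof of Theorem 1. The idea is to reconstruct the variable $z$ inside a closure of $W$, which turns out to be possible up to an additive constant.

*Proof.* Let $\mathcal A$ be the weak-$*$ closure in $L^\infty(i\mathbb R)\times L^\infty(i\mathbb R)$ of the complex span of $(1,1)$ and the pairs $\tilde{\mathbf a}$, $\mathbf a\in W$. It is an algebra, and it is closed under bounded almost everywhere limits. Since $\tilde a\tilde b$ is integrable, (3) and (6) give

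$$\int F\,\tilde a\,\tilde b\,dy=\int F'\,\tilde a'\,\tilde b'\,dy\qquad(\mathbf F\in\mathcal A,\ \mathbf a\in W) \tag{7}$$

for every $\mathbf b$ satisfying (6).

Put $\nu=\psi_+$ and $\mathbf f=\tilde{\boldsymbol\mu}_+=1+\tilde{\boldsymbol\nu}$. The law $\mu_+$ has an atom at zero and is not $\delta$, so $|f|<1$ almost everywhere on $i\mathbb R$. Consequently

$$\frac{-\tilde{\boldsymbol\nu}}{1-q\mathbf f}\longrightarrow1\quad\text{almost everywhere as }q\uparrow1, \tag{8}$$

with modulus at most $2$. The geometric series shows that $(1-q\mathbf f)^{-1}\in\mathcal A$. This gives a cancellation rule: *if $\mathbf F$ is bounded and $\tilde{\boldsymbol\nu}\mathbf F\in\mathcal A$, then $\mathbf F\in\mathcal A$.*

*Step 1: a common normalization of the Green measures.* Let $U_q=\sum_{k\ge0}q^k\mu^k$. The pair $\mathbf U_q-\delta/(1-q)$ belongs to the closure $\overline W$ of $W$ in the norm $\int(1+|x|)\,|a|(dx)$. Products, the maps $a\mapsto a_\pm$, and $m$ are continuous in this norm. So $\overline W$ is stable under the same operations as $W$, its elements satisfy $m(a)=m(a')$, and their transforms lie in $\mathcal A$.

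By recurrence, $u_q=U_q([-1,1])\to\infty$ as $q\uparrow1$. By the strong Markov property, $U_q$ gives mass at most $u_q$ to every interval of length one. Hence, along some sequence $q\uparrow1$, the measures $U_q/u_q$ converge vaguely to a nonzero measure on $G$ that is uniformly bounded on unit intervals. This limit is fixed by convolution with $\mu$, because $U_q=\delta+q\mu U_q$.

The theorem of Choquet and Deny [1960] says that such a measure equals $\kappa\lambda$ for some $\kappa>0$. We fix a sequence that works for both walks. The uniform bound extends the convergence to integrals of $\lambda$-almost everywhere continuous functions $g$ on $G$ with $\sum_k\sup_{[k,k+1]}|g|<\infty$.

Apply this to $g(y)=m((\psi_+\psi_-\delta_y)_+)$. Let $A$ and $B$ be independent and distributed as $X\vee0$ and $(-X)\vee0$. Expanding the product gives

$$g(y)=-\mathbb E\,\operatorname{length}\big([-A,0]\cap[y-B,y]\big).$$

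This function is continuous, and it satisfies the summability condition because $A$ and $B$ are integrable. Its $\lambda$-integral is $-\mathbb EA\,\mathbb EB=-(\mathbb E|X|/2)^2$. This also holds on a lattice, where $g$ is linear between lattice points.

The integral is nonzero and is the same for both walks. Also, $\int g\,dU_q=\int g'\,dU'_q$, because $(\boldsymbol\psi_+\boldsymbol\psi_-\mathbf U_q)_+\in\overline W$. Therefore $\kappa u_q\sim\kappa'u'_q$. With $t_q=\kappa u_q$, we obtain

$$U_q/t_q\to\lambda,\qquad U'_q/t_q\to\lambda' .$$

*Step 2: multiplication by $z$.* Put $v_q=U_q((-\infty,0))$. Then

$$\Big(\nu\,\big(U_q-\tfrac{\delta}{1-q}\big)_-\Big)_+=\int_{y<0}(\nu\delta_y)_+\,U_q(dy)-v_q\nu . \tag{9}$$

On $i\mathbb R$, the transform of $(\nu\delta_y)_+$ is continuous in $y\in G$ and, for $y<0$, bounded by $2\mathbb P[X>-y]$. Let $K_q$ be the transform of the integral in (9), divided by $t_q$. By Step 1, $K_q$ converges boundedly and pointwise to

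$$\iint_{y<0}\big(e(z,(x+y)\vee0)-1\big)\,\lambda(dy)\,\nu(dx)=-(z+h/2)\,\tilde\nu(z)-m(\nu).$$

Indeed, the inner integral, or geometric sum, equals $(z+h/2)(1-e(z,x))-x$.

The pair of measures (9) lies in $\overline W$. Adding $v_q\boldsymbol\nu$ and dividing by $t_q$ shows that

$$(K_q,\ K'_q+\gamma_q\tilde\nu')\in\mathcal A,\qquad\text{where }\gamma_q=(v_q-v'_q)/t_q .$$

Suppose $\gamma_q$ were unbounded. Dividing by it and passing to a limit would give $(0,\tilde\nu')\in\mathcal A$, and then $(0,1)\in\mathcal A$ by cancellation. Equation (7) would force $\langle\psi'_+,\psi'_-\rangle=0$. This is impossible, since that number is $-\mathbb E\min(A',B')<0$.

So $\gamma_q$ has a finite limit point. Pass to the limit, and subtract a multiple of $\tilde{\boldsymbol\nu}$ and the constant term, using $m(\nu)=m(\nu')$. We obtain a real $\beta$ such that

$$\mathbf Z\tilde{\boldsymbol\nu}\in\mathcal A,\qquad\text{where }\mathbf Z=(z,\ z+\beta).$$

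By cancellation, the bounded pair $\mathbf Z\tilde{\boldsymbol\psi}_-$ also belongs to $\mathcal A$.

*Step 3: division by $\theta\pm z$.* Fix $\theta>|\beta|$ and let $\mathbf F=-(\theta+\mathbf Z)\tilde{\boldsymbol\nu}\in\mathcal A$. In each component, $-\tilde{\boldsymbol\nu}$ has nonnegative real part. On bounded parts of $i\mathbb R$, the argument of $\theta+\mathbf Z$ stays in a compact subset of $(-\pi/2,\pi/2)$. At infinity, $\mathbf F$ tends to $m(\nu)>0$. Hence $\mathbf F$ takes values in a bounded part of a sector $|\arg|\le\pi-\eta$ with $\eta>0$.

For $\varepsilon>0$, Runge's theorem makes $(\varepsilon+\mathbf F)^{-1}$ a uniform limit of polynomials in $\mathbf F$. Thus $\mathcal A$ contains

$$\frac{-\tilde{\boldsymbol\nu}}{\varepsilon+\mathbf F}=\frac1{\theta+\mathbf Z}\cdot\frac{\mathbf F}{\varepsilon+\mathbf F}.$$

The last factor is bounded uniformly in $\varepsilon$, and tends to $1$ almost everywhere as $\varepsilon\to0$. Therefore $(\theta+\mathbf Z)^{-1}\in\mathcal A$. The same argument applied to $-(\theta-\mathbf Z)\tilde{\boldsymbol\psi}_-$ gives $(\theta-\mathbf Z)^{-1}\in\mathcal A$.

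*Step 4: conclusion.* In (7), take $\mathbf a=\boldsymbol\nu$ and $\mathbf F=(\theta\mp\mathbf Z)^{-1}(1-q\mathbf f)^{-1}$. By (8) and dominated convergence,

$$\int\frac{\tilde b(iy)}{\theta\mp iy}\,dy=\int\frac{\tilde b'(iy)}{\theta\mp\beta\mp iy}\,dy .$$

By (2), this says that $\tilde b_\pm(\pm\theta)=\tilde b'_\pm(\pm\theta-\beta)$ for all $\theta>|\beta|$. So $\mathbf b$ is $\beta$-shifted. $\square$

### 4.3 Scale and Skewness

The parameter $\beta$ has a simple meaning, and for many laws it must vanish.

**Corollary 1.** *Let $\mu$ be a non-lattice step law.*

*(i) If $\mu'$ is a non-lattice twin, and the two laws have finite third moments and equal skewness, then they agree up to scale.*

*(ii) Suppose that on neither open half-line does $\mu$ have a density that extends to an entire function of exponential type. Then its only non-lattice twins are its rescalings. If also $\mathbb Ee^{\varepsilon X}<\infty$ for some $\varepsilon>0$, it has no lattice twins.*

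*Proof.* Normalize $c=1$. If $\beta=0$ and $h'=0$, then $\mu=\mu'$ by uniqueness of Laplace transforms.

(i) Expand both identities in (5) to order $z^{-3}$, compare coefficients, and add the results for the two signs. This gives

$$\mathbb EX'^2=\mathbb EX^2,\qquad \mathbb EX'^3=\mathbb EX^3+6\beta\,\mathbb EX^2. \tag{10}$$

Equal skewness therefore forces $\beta=0$.

(ii) If $\beta\ne0$, then (5) continues one of $\tilde\mu_\pm$ analytically to $z=0$. A Laplace transform $\sum_{k\ge0}c_ks^{-k}$ that is analytic at infinity is the transform of $c_0\delta$ plus the density $\sum_{k\ge1}c_kx^{k-1}/(k-1)!$. This density is entire of exponential type, contrary to the hypothesis. So $\beta=0$.

If $h'>0$, then $\tilde\mu_+=\tilde\mu'_+$ is a power series with nonnegative coefficients in $r=(z-h'/2)/(z+h'/2)$. The exponential moment makes it analytic at $r=1$. By Pringsheim's theorem, its radius of convergence exceeds one. It is then analytic at $r=-1$, that is, at $z=0$, which gives the same contradiction. $\square$

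Note that (ii) covers Gaussian laws and all bounded non-lattice laws. One trajectory identifies each of them, up to scale, among all step laws.

### 4.4 Adding a Second Barrier

Fix $L>0$ and give the agent three options. Each runs while the state stays in one of the regions $(-\infty,0]$, $(0,L]$ and $(L,\infty)$. As before, the agent records which option runs and for how long.

**Theorem 2.** *Let $\mu$ be a non-lattice step law and let $\mu'\ne\mu$ be any step law. For all initial states, the laws of the two recorded sequences are mutually singular.*

*Proof.* Count the occurrences of a mixed word $w$ that begin while the state is in $(0,L]$, and divide by $N_n(+-)$. The proof of Lemma 1 shows that this ratio converges almost surely to

$$\Lambda(+-)^{-1}\int_0^Lp_w\,dx .$$

For a lattice walk started at $x$, the upper limit $L$ is replaced by $h$ times the number of points of $x+h\mathbb Z$ in $(0,L]$.

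Suppose the two laws are not mutually singular. Then all these limits agree, as do those of Lemma 1. Multiply the second walk and its barriers by the constant $c$ that makes $\Lambda=\Lambda'$. By Lemma 2(i), there is $L'\in G'$, equal to $cL$ if $h'=0$, such that

$$\int_0^LT_a\,dx=\int_0^{L'}T_{a'}\,dx\qquad(\mathbf a\in W).$$

The left side equals $\langle a,\delta_L-\delta\rangle$. Thus $(\delta_L-\delta,\ \delta_{L'}-\delta)$ satisfies (6), and Proposition 1 gives

$$e'(z,L')=e^{-L/(z+\beta)}\quad\text{for large }z .$$

The right side is not rational, so $h'=0$. Then $L'/z=L/(z+\beta)$, which forces $\beta=0$ and $c=1$. Since $\boldsymbol\psi$ is shifted by the same $\beta$, we get $\mu'=\mu$, a contradiction. $\square$

## 5 HOW MANY DURATIONS ARE NEEDED

Theorem 1 uses blocks of arbitrarily many durations. The basis of Bacon *et al.* [2015] grows exponentially with the number of option executions in a block, so we now ask what short blocks reveal.

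The ratio $\Lambda(+^k-^l)/\Lambda(+-)$ is the long-run fraction of sales that end a hold of duration at least $k$ and begin a wait of duration at least $l$. These ratios describe the joint law of two consecutive durations.

Call a step law *light* if $\mathbb Ee^{\varepsilon|X|}<\infty$ for some $\varepsilon>0$ and it either is a lattice law or has a density. Its full transform $\tilde\mu$ is then analytic at infinity.

**Theorem 3.** *Let $\mu,\mu'$ be light step laws with the same ratios $\Lambda(+^k-^l)/\Lambda(+-)$ for all $k,l\ge1$. Then there are $c>0$ and $\beta\in\mathbb R$ with $\tilde\mu'(z)=\tilde\mu(cz+\beta)$ for large $|z|$. In particular, the laws agree up to scale if both have densities and the same skewness, or if both have all exponential moments.*

### 5.1 Durations and Maxima

Let $M_k$ be the maximum up to time $k$ of the walk started at zero, and let $M^*_l$ be an independent copy of $M_l$. Let $X$, independent of both, represent the crossing step. Reading the earlier increments backwards, the word $+^k-^l$ occurs exactly when the position before the crossing lies in $(M_{k-1},\,-X-M^*_{l-1}]$. Hence

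$$\Lambda(+^k-^l)=\mathbb E\,\varphi(M_{k-1}+M^*_{l-1}),\qquad \varphi(x)=\mathbb E[(-X-x)\vee0]. \tag{11}$$

Since $(X+M_{k-1})\vee0$ has the law of $M_k$, the case $l=1$ gives

$$\Lambda(+^k-)=\mathbb EM_k-\mathbb EM_{k-1}=\frac{\mathbb E_0|S_k|}{2k}. \tag{12}$$

The last equality is Kac's formula $\mathbb EM_k=\sum_{j\le k}\mathbb E_0[S_j\vee0]/j$ (see [Spitzer, 1956]). By reflection, $\Lambda(-^k+)$ has the same value.

Thus single durations, of either option, never distinguish a law from its mirror image. For a bounded asymmetric light law, Theorem 3 shows that two consecutive durations do. The number two is therefore optimal.

### 5.2 Factoring the Law of the Maximum

Put $s=-1/(z+h/2)$, so that $e(z,x)$ becomes $e^{sx}$ or $(1+hs)^{x/h}$. Write $\hat a(s)=\tilde a(z)$. Since $\hat\mu(s)=1+s^2\,\mathbb EX^2/2+O(s^3)$, there is a holomorphic function $s(u)$ near $0$, vanishing at $0$ with positive derivative, such that

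$$\hat\mu(s(u))=1+u^2 .$$

For $u>0$, let $\pi_u$ be the law of $M_N$, where $N$ is independent of the walk and $\mathbb P[N\ge n]=(1+u^2)^{-n}$.

Let $\mathcal D$ be the Banach algebra of complex measures $a\ll\lambda+\delta$ with $\int e^{\varepsilon|x|}|a|(dx)<\infty$. Its characters are the evaluations of $\hat a$ on a set $\Sigma$. For $h=0$, this is the strip $|\operatorname{Re}s|\le\varepsilon$ together with infinity. For $h>0$, it is the annulus $e^{-h\varepsilon}\le|1+hs|\le e^{h\varepsilon}$.

Choose $\varepsilon$ so small that $\mathbb Ee^{2\varepsilon|X|}<\infty$ and the only zero of $1-\hat\mu$ in $\Sigma$ is the double zero at $0$. For $h=0$ this is possible by the Riemann–Lebesgue lemma. Fix real points $s_-<0<s_+$ just outside $\Sigma$.

Let $B_u$ be the measure on $[0,\infty)$ given by

$$B_u=\frac{s(u)}{s_+}\Big(\delta+(s_+-s(u))E_u\Big),\qquad E_u=\begin{cases}e^{-s(u)x}\,dx&h=0,\\ \sum_{k\ge0}h\,(1+hs(u))^{-k-1}\delta_{kh}&h>0.\end{cases}$$

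For small $u>0$ it is finite, with transform $(1-s/s_+)/(1-s/s(u))$. The next lemma isolates the root $s(u)$ in a Wiener–Hopf factor, a technique that goes back to Borovkov [1962].

**Lemma 3.** *There is an even holomorphic map $u\mapsto L_u\in\mathcal D$ near $0$, with $L_u$ of mass zero, such that $\pi_u=H_uB_u$ for small $u>0$, where $H_u=\exp(-(L_u)_+)$.*

*Proof.* For small $u$, the zeros of $1+u^2-\hat\mu$ in $\Sigma$ are $s(\pm u)$. So

$$\hat C_u(s)=\frac{s(u)s(-u)}{u^2s_+s_-}\cdot\frac{(s-s_+)(s-s_-)}{(s-s(u))(s-s(-u))}\,\big(1+u^2-\hat\mu(s)\big)$$

has no zeros in $\Sigma$, is even in $u$, and equals $1$ at $s=0$.

For $t$ near $0$, the divided difference $D_t:\hat a\mapsto(\hat a(s)-\hat a(t))/(s-t)$ defines a bounded operator on $\mathcal D$, holomorphic in $t$. This follows from $(e^{sx}-e^{tx})/(s-t)=\int_0^xe^{sy+t(x-y)}dy$, or from the corresponding geometric sum. If $\hat a(t)=0$, then

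$$\frac{s-s_\pm}{s-t}\,\hat a=\hat a+(t-s_\pm)D_t\hat a .$$

Applying this twice shows that $C_u\in\mathcal D$, holomorphically in $u$.

Consider the winding number of $\hat C_u$ along the central line or circle of $\Sigma$. For $u>0$, the factor $1+u^2-\hat\mu$ has positive real part there, and $s_\pm$ lies on the same side as $s(\pm u)$. So the winding number is zero, and by continuity it is zero at $u=0$ too.

An element of a commutative Banach algebra whose Gelfand transform has a continuous logarithm is an exponential [Gamelin, 1969, Chapter III]. Thus $C_0=\exp L_0$, and we may take $L_0$ of mass zero. Put $L_u=L_0+\log(C_uC_0^{-1})$.

The Wiener–Hopf factorization [Spitzer, 1956] states that $u^2/(1+u^2-\hat\mu)$ is the product of $\hat\pi_u$ and the transform of the law of the minimum up to time $N$. Each of these laws is invertible among finite measures on its half-line. The definition of $C_u$ provides a second factorization with the same properties:

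$$\frac{u^2}{1+u^2-\hat\mu}=\left(\frac{1-s/s_+}{1-s/s(u)}\,e^{-\widehat{(L_u)_+}}\right)\left(\frac{1-s/s_-}{1-s/s(-u)}\,e^{-\widehat{(L_u)_-}}\right).$$

Comparing the two, $\pi_u(H_uB_u)^{-1}$ is a measure of mass one supported on both half-lines. It must be $\delta$. $\square$

### 5.3 Proof of Theorem 3

Rescale so that the numbers $\Lambda(+^k-^l)$ agree. Put $\zeta(u)=1/s(u)$ and $\zeta_+=1/s_+$. We recover the odd part of $\zeta$ from one duration, and its even part, up to a constant, from two.

By (12), the two walks have the same $m(\pi_u)$. By Lemma 3,

$$m(\pi_u)=\zeta(u)-\zeta_+-m\big((L_u)_+\big).$$

The last two terms are even in $u$. Hence the meromorphic function $\eta=\zeta-\zeta'$ is even.

By (11), the walks also have the same function

$$\Gamma(u,v)=\int\varphi\,d(\pi_u\pi_v)=\int\varphi\,d(H_uH_vB_uB_v).$$

Consider the Banach algebra of measures on $[0,\infty)$ with $\int e^{-\varepsilon x}|a|(dx)<\infty$. In this algebra, $B_u$ and $H_u$ are holomorphic near $u=0$, and $B_0=0$. Integration against $\varphi$ is a bounded functional on it, because $\varphi(x)=O(e^{-\varepsilon x})$. So $\Gamma$ extends holomorphically near $(0,0)$ and vanishes on both axes.

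For $u,v>0$ we have $\Gamma(u,v)\ge\varphi(0)\,\pi_u\{0\}\,\pi_v\{0\}$. The mass $\pi_u\{0\}=H_u\{0\}B_u\{0\}$ is of exact order $u$, since $H_u\{0\}=\exp(-(L_u)_+\{0\})$ does not vanish at $u=0$. Thus the coefficient of $uv$ in $\Gamma$ is nonzero. In particular, the part $\Gamma_{\rm odd}$ of $\Gamma$ that is odd in both variables is not identically zero.

Partial fractions give

$$(\zeta(u)-\zeta(v))\,B_uB_v=(\zeta(u)-\zeta_+)B_u-(\zeta(v)-\zeta_+)B_v .$$

Since $H_u$ is even in $u$, the product $(\zeta(u)-\zeta(v))\Gamma(u,v)$ is the sum of a function even in $v$ and a function even in $u$. Its part that is odd in both variables therefore vanishes. The same holds with $\zeta'$ in place of $\zeta$. Subtracting, and using that $\eta$ is even, we get

$$(\eta(u)-\eta(v))\,\Gamma_{\rm odd}(u,v)=0 .$$

So $\eta$ is a real constant. Finally,

$$\tilde\mu(-\zeta(u)-h/2)=1+u^2=\tilde\mu'(-\zeta'(u)-h'/2),$$

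which gives $\tilde\mu'(z)=\tilde\mu(z+\beta)$ near infinity for a real $\beta$.

If both laws have densities, (10) holds, so equal skewness gives $\beta=0$ and $\mu=\mu'$. If all exponential moments exist, $\tilde\mu$ is analytic on the Riemann sphere outside $\{\pm h/2\}$, and is singular at each point of this set. The identity then forces $\{\pm h'/2\}+\beta=\{\pm h/2\}$. Hence $\beta=0$, $h=h'$ and $\mu=\mu'$. $\square$

## 6 EXAMPLES

Theorem 1 produces explicit families of twins. Take finitely many positive numbers $a_i,b_j,p_i,q_j$ with $\sum p_i=\sum q_j$ and $\sum p_i/a_i+\sum q_j/b_j\le1$. Let the step be an exponential variable of mean $a_i$ with probability $p_i/a_i$, minus an exponential variable of mean $b_j$ with probability $q_j/b_j$, and zero otherwise. Then

$$\tilde\mu_+(z)=1-\sum_i\frac{p_i}{a_i+z},\qquad \tilde\mu_-(z)=1-\sum_j\frac{q_j}{b_j-z}.$$

A shift replaces every $a_i$ by $a_i+\beta$ and every $b_j$ by $b_j-\beta$. For $-\min a_i<\beta<\min b_j$, the result is a step law provided its mass at zero,

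$$\omega(\beta)=1-\sum_i\frac{p_i}{a_i+\beta}-\sum_j\frac{q_j}{b_j-\beta},$$

is nonnegative. The function $\omega$ is strictly concave and tends to $-\infty$ at both ends of this interval.

Suppose $\mu$ has a density with a jump at the origin. Then $\omega$ vanishes at $0$, and its derivative there is the size of the jump. So $\omega$ has a second zero. The law $\mu$ thus has a whole interval of twins, ending at a second law with a density. The density (1) is the case $a=1$, $b=2$, $p=q=2/3$. The second zero is $\beta=1$, which gives its mirror image.

Twins can also be of different types. The Laplace density $\frac12e^{-|x|}$ and the lattice law $\frac14\delta_{-2}+\frac12\delta_0+\frac14\delta_2$ both have $\tilde\mu_\pm(z)=1-\frac1{2(1\pm z)}$. One trajectory therefore cannot always tell whether prices are discrete. Related connections between the Laplace walk and the simple walk are described by Pitman and Tang [2021].

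## 7 DISCUSSION

An agent with one barrier and no resets recovers the entire step law of a fair price, up to at most two real parameters. The missing shift can still matter for decisions: in example (1), it changes the average shortfall of a sale below the barrier by a factor of two. For non-lattice prices, one more barrier is enough to remove the ambiguity.

These are identification results, and they give no rates of estimation. A finite-variance walk crosses the barrier only on the order of $\sqrt n$ times in $n$ steps [Mijatović and Vysotsky, 2018], so learning may be slow. We have not treated walks with infinite mean. Theorem 3 requires light tails, and it relates the full transforms instead of their two halves separately. Whether two consecutive durations determine the entire long-run model for every step law remains open.
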